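\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}
\title{Optimal width and weight growth in shallow neural network representation of polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beknazaryan represented $d$-variate polynomials of degree $R$ with bounded coefficients on $[0,1]^d$ by shallow networks of width $2(R+d)^d$ with weights of size $\exp(O(R^{2d-1}))$. For the same activation function and every fixed $d\geq2$, we simultaneously reduce the weights to $(2+o(1))^R$ and the width to $\frac{1+o(1)}{d+1}\binom{R+d}{d}$. We also prove that this width is asymptotically minimal and that at this width the weights must grow exponentially in $R$.
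\vskip.2cm
\noindent{\bf Keywords}: neural networks, polynomials, size of weights, sums of powers, lower bounds
\end{abstract}

\section{Introduction}
Many approximation results for neural networks are obtained by passing through polynomials. The cost of this passage is measured by the number of neurons and by the size of the weights, and both quantities enter the entropy bounds used in statistical applications. It is therefore natural to ask how small they can be at the same time.

Beknazaryan \cite{Bek} introduced a continuous, piecewise polynomial activation function $\rho$ for which one hidden layer represents all polynomials on $[0,1]^d$ exactly. For degree $R$ and coefficients bounded by $C$, his Theorem 2.1 gives the width $2(R+d)^d$ and the bound $2C(R+d)^{d-1}(4d)^{2(R+d)^{2d-1}}$ on the parameters. With the degree-dependent activation $\mathrm{ReLU}^R$, He, Mao and Xu \cite{HMX} obtained on the unit ball the width $2(R+1)^d$, with hidden parameters bounded by $1$ and output weights of size $C\exp(O(R\log R))$.

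Shorter expansions, without bounds on their coefficients, come from the Waring problem. Let $N=\binom{R+d}{d}$. By the theorems of Alexander and Hirschowitz \cite{AH} and of Blekherman and Teitler \cite{BT}, every real polynomial of degree $R\geq5$ is a linear combination of $2\lceil N/(d+1)\rceil$ $R$-th powers of affine functions. For three-way tensors the analogous factor $2$ was recently removed, asymptotically, by Buczy\'nski and Micha{\l}ek \cite{BM}. For $R$-th powers and $d=2$ it cannot be removed: some monomials need $R^2/4+O(R)$ terms \cite{CCG}, \cite{DP}, whereas $N/3\sim R^2/6$. Sums of affine powers with varying exponents were studied in one variable in \cite{GKP}.

We first give, for all $R$, a representation by $\rho$-networks of width $N$ with output weights at most $CN^32^R$. Our main result, Theorem \ref{main}, lowers the width to $(1+o(1))N/(d+1)$ for every fixed $d\geq2$, including $d=2$, while keeping the output weights below $C(2+o(1))^R$. Theorem \ref{lower} is a converse for arbitrary $\rho$-networks: the width must be at least $(N-1)/(d+1)$, and near this width some parameters must be as large as $e^{cR}$. Thus at asymptotically minimal width the optimal size of the weights is $e^{\Theta(R)}$. The base $2$ is optimal for networks of the type that we construct. We do not determine the best base among all $\rho$-networks.

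The upper bound is obtained by perturbing a representation of zero at which the differential is surjective. This principle is used in \cite{BM} and by Brosch and Shapiro \cite{BS}. Here it is made quantitative and applied to bands of consecutive degrees. Our use of lowest monomials to prove independence of interpolation conditions is in the spirit of \cite{Dr}. The lower bound counts sign patterns, as in \cite{W} and \cite{Ma}. It exploits an effect related to the fact, proved in \cite{DGR}, that the polarization constant of the real space $\ell_1^2$ exceeds $1$.

\section{Representation of multivariate polynomials}
Throughout, $d\geq2$ is fixed and constants may depend on $d$. Following \cite{Bek}, let
\[\rho(t)=\begin{cases}0,&t\leq0,\\ (t-k)^{k+1}+k,&k\leq t\leq k+1,\ k\in\mathbb N_0.\end{cases}\]
A shallow $\rho$-network of width $P$ is a function $\x\mapsto\sum_{j=1}^Pu_j\rho(w_j\cdot\x+v_j)$ on $[0,1]^d$, with hidden weights $w_j\in\R^d$, biases $v_j$ and output weights $u_j$. Let $\mathcal L$ be the set of affine functions mapping $[0,1]^d$ into $[0,1]$. On the cube we have
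\begin{equation}\label{conv}
l^k=\rho(l+k-1)-(k-1),\qquad l\in\mathcal L,\ k\geq1.
\end{equation}

Let $\HH_k$ be the space of real forms of degree $k$ in $d$ variables, $M_k=\binom{k+d-1}{d-1}$ its dimension, and $N=\binom{R+d}{d}=\sum_{k\leq R}M_k$. Put $\Delta=\{\lambda\in[0,1]^d:\sum_i\lambda_i=1\}$. For $f,q\in\HH_k$ with coefficients $f_\alpha,q_\alpha$ define
\[\langle f,q\rangle=\sum_{|\alpha|=k}\frac{\alpha!}{k!}f_\alpha q_\alpha,\qquad \|f\|=\max\Big\{|\langle f,q\rangle|:\ q\in\HH_k,\ \max_\Delta|q|\leq1\Big\}.\]
Then $\langle(\lambda\cdot\x)^k,q\rangle=q(\lambda)$, so $\|(\lambda\cdot\x)^k\|\leq1$ for $\lambda\in\Delta$. For a general polynomial $f$, let $\|f\|$ be the sum of the norms of its homogeneous parts.

We will repeatedly use \emph{Fekete points}. Every $r$-dimensional space of real continuous functions on a compact set has a basis $f_1,\dots,f_r$ with $\|f_j\|_\infty=1$ and $f_j(z_i)=\delta_{ij}$ for some points $z_1,\dots,z_r$. It suffices to maximize the modulus of the interpolation determinant and apply Cramer's rule.

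The second assertion of the next lemma is a form of the known $2^k$ growth of the condition number of the Bernstein basis, cf.\ \cite{LS}. We include a proof by a classical complexification argument.

\begin{lemma}\label{basis}
There are $\lambda^{(1)},\dots,\lambda^{(M_k)}\in\Delta$ such that every $f\in\HH_k$ equals $\sum_ju_j(\lambda^{(j)}\cdot\x)^k$, where $u_j$ is linear in $f$ and $|u_j|\leq\|f\|$. Moreover, $\|\x^\alpha\|\leq2^kM_k$ for $|\alpha|=k$.
\end{lemma}
\begin{proof}
Take Fekete points $\lambda^{(j)}$ for $\HH_k$ on $\Delta$, with basis $q_j$. The powers $(\lambda^{(j)}\cdot\x)^k$ form the dual basis, so $u_j=\langle f,q_j\rangle$.

Now let $k\geq1$, $q\in\HH_k$ and $\max_\Delta|q|\leq1$. The form $G(z)=q(z_1^2,\dots,z_d^2)$ is bounded by $1$ on the real unit sphere. After multiplication by a unimodular number, any $z\in\mathbb C^d$ equals $ae+ibe'$ with $a\geq b\geq0$ and real orthonormal vectors $e,e'$. The trigonometric polynomial $G(e\cos\varphi+e'\sin\varphi)$ has degree at most $2k$ and is bounded by $1$ on $\R$. Hence at $\varphi=it$, $t\geq0$, it is bounded by $(\cosh t+\sinh t)^{2k}$. By homogeneity and continuity,
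\[|G(z)|\leq(a+b)^{2k}\leq2^k\Big(\sum_i|z_i|^2\Big)^k.\]
So $|q|\leq2^k$ on the polydisc with radii $\alpha_i/k$, and Cauchy's inequality gives $|q_\alpha|(\alpha/k)^\alpha\leq2^k$. The number $\frac{k!}{\alpha!}(\alpha/k)^\alpha$ is the largest of the $M_k$ probabilities of the multinomial distribution with mean $\alpha$, so it is at least $1/M_k$. Therefore $|\langle\x^\alpha,q\rangle|\leq2^kM_k$.
\end{proof}

\begin{theorem}\label{explicit}
For $R\geq1$, every polynomial of degree at most $R$ with coefficients bounded by $C$ coincides on $[0,1]^d$ with a shallow $\rho$-network of width $N$, with hidden weights in $[0,1]$, biases in $[0,R]$ and output weights bounded by $CN^32^R$.
\end{theorem}
\begin{proof}
By Lemma \ref{basis}, the homogeneous parts of degrees $1,\dots,R$ are combinations of altogether $N-1$ powers of functions from $\mathcal L$, with coefficients bounded by $CN^22^R$. After applying \eqref{conv}, we are left with a constant of modulus at most $RCN^32^R$. It is a multiple of the neuron $\rho(R)=R$.
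\end{proof}

To gain the factor $d+1$ in the width, we let the hidden parameters depend on the polynomial. Put $n=d-1$ and $\T=\R/2\pi\mathbb Z$. For $\theta\in\T^n$ let $t_i=(1+\cos\theta_i)/2$ and
\[\lambda_i(\theta)=t_i\prod_{j<i}(1-t_j)\quad(i\leq n),\qquad\lambda_d(\theta)=\prod_{j\leq n}(1-t_j),\qquad l_\theta=\lambda(\theta)\cdot\x.\]
The map $\lambda:\T^n\to\Delta$ is onto. Let $\mathcal T_K$ be the space of real trigonometric polynomials on $\T^n$ of degree at most $K$ in each variable. Its subspace $W_K=\{q\circ\lambda:q\in\HH_K\}$ has dimension $M_K$. Since $\sum_i\lambda_i=1$, we have $W_k\subset W_K$ for $k\leq K$. By Bernstein's inequality $\|\partial_if\|_\infty\leq K\|f\|_\infty$, the $d+1$ operators
\[D_0=\mathrm{id},\qquad D_i=K^{-1}\partial_i\quad(1\leq i\leq n),\qquad D_d=K^{-2}\partial_1^2\]
have norm at most $1$ on $\mathcal T_K$.

\begin{lemma}\label{jet}
For every $\eta>0$ there is $\Gamma\geq1$ such that the following holds for all large $K$. For every subspace $V\subset\mathcal T_K$ with $\dim V\geq\eta M_K$ there are $\theta\in\T^n$ and $f_0,\dots,f_d\in V$ with $\|f_j\|_\infty\leq\Gamma$ and $D_if_j(\theta)=\delta_{ij}$ for $0\leq i,j\leq d$.
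\end{lemma}
\begin{proof}
Choose an integer $A$ so large that $L=6nA$ and $r=2L^{n-1}+1$ satisfy
\[r\leq\frac{\eta}{n!}\Big(\frac A{2\pi}\Big)^n\qquad\text{and}\qquad r<2^L.\]
Let $\mathcal K$ be the set of tuples $(F_1,\dots,F_r,z^{(1)},\dots,z^{(r)})$ such that $z^{(i)}\in[0,A]^n$, the functions $F_j\in C^\infty(\R^n)$ and all their partial derivatives are bounded by $1$, and $F_j(z^{(i)})=\delta_{ij}$. These functions are sums of their Taylor series. By the Arzel\`a--Ascoli theorem, $\mathcal K$ is compact for locally uniform convergence of all derivatives. We claim that for every tuple in $\mathcal K$ the matrix with rows
\begin{equation}\label{rows}
\big(F_j,\partial_1F_j,\dots,\partial_nF_j,\partial_1^2F_j\big),\qquad j=1,\dots,r,
\end{equation}
has rank $d+1$ at some point of $[0,1]^n$.

Any $F$ in the span of the $F_j$ equals $\sum_jF(z^{(j)})F_j$, so its derivatives are bounded by $r\mu$, where $\mu=\max_j|F(z^{(j)})|$. Suppose that all Taylor coefficients of $F$ at $0$ of degree less than $L$ vanish. Then Taylor's formula gives $\mu\leq r\mu(nA)^L/L!\leq r2^{-L}\mu$, and so $F=0$.

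Order the monomials by degree and then lexicographically. By Gaussian elimination and the preceding paragraph, the exponents of the lowest monomials of the non-zero elements of the span form an $r$-element subset of $\{0,\dots,L-1\}^n$. A non-zero polynomial of degree at most $2$ has at most $2L^{n-1}<r$ zeros in this grid, by the Schwartz--Zippel lemma. Hence we can choose $G_0,\dots,G_d$ in the span whose lowest exponents $\alpha$ give linearly independent vectors $(1,\alpha_1,\dots,\alpha_n,\alpha_1(\alpha_1-1))$. The Taylor coefficient of
\[\det\big(G_j,\ z_1\partial_1G_j,\dots,z_n\partial_nG_j,\ z_1^2\partial_1^2G_j\big)_{0\leq j\leq d}\]
at the product of the lowest monomials of the $G_j$ is then non-zero. This analytic function cannot vanish on all of $[0,1]^n$, which proves the claim.

By compactness there is $\sigma>0$ such that, for every tuple in $\mathcal K$, some minor of \eqref{rows} of order $d+1$ has modulus at least $\sigma$ at some point of $[0,1]^n$.

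Now let $K>A$ and take Fekete points for $V$. There are at least $\eta K^n/n!$ of them. By averaging over $\theta^*$, some cube $\theta^*+[0,A/K]^n$ contains $r$ of them. If $g_1,\dots,g_r$ are the corresponding basis functions, then by Bernstein's inequality the functions $F_j(z)=g_j(\theta^*+z/K)$ give a tuple in $\mathcal K$. Inverting the submatrix with the large minor, we obtain $f_0,\dots,f_d$ with $\Gamma=\max\{1,(d+1)!/\sigma\}$.
\end{proof}

\begin{lemma}\label{nodes}
For every $\eta>0$ there is $\gamma_1>0$ such that for all large $K$ there are sets $X,Y\subset\T^n$ with $|X|=|Y|\leq(\frac1{d+1}+2\eta)M_K$ and the following property. Every $f\in\HH_k$, $k\leq K$, can be written as
\begin{equation}\label{dec}
f=\sum_{\theta\in X}\big(a_\theta l_\theta^k+c_\theta\cdot\nabla_\theta l_\theta^k\big)+\sum_{\theta\in Y}b_\theta l_\theta^k,
\end{equation}
where the vector of all coefficients is linear in $f$ and has $\ell_1$ norm at most $K^{\gamma_1}\|f\|$. The same is true with $X$ and $Y$ interchanged.
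\end{lemma}
\begin{proof}
Write $M=M_K$ and start with $V=W_K$. As long as $\dim V\geq\eta M$, apply Lemma \ref{jet}, record the $d+1$ functions $f_j$ and the $d+1$ functionals $g\mapsto D_ig(\theta)$, and replace $V$ by the common kernel of these functionals in $V$. At the end, record a Fekete basis of the remaining space and the evaluations at its Fekete points. We get a basis $g_1,\dots,g_M$ of $W_K$ with $\|g_j\|_\infty\leq\Gamma$, and functionals $\phi_1,\dots,\phi_M$ located at no more than $M/(d+1)+\eta M$ points. The matrix $(\phi_i(g_j))$ is block triangular with identity blocks on the diagonal, so its determinant is $1$.

Put $T=(M\Gamma)^{1/\eta}$. Suppose that some $g\in W_K$ satisfies $\|g\|_\infty=|g(\theta)|=1$ and $\max_i|\phi_i(g)|<1/(MT)$. When evaluation at $\theta$ is expanded in the basis $(\phi_i)$, some coefficient must exceed $T$ in modulus. Replacing the corresponding $\phi_i$ by this evaluation multiplies $|\det(\phi_i(g_j))|$ by more than $T$. The determinant never exceeds $(M\Gamma)^M$, so at most $\eta M$ successive replacements are possible. Let $X$ be the set of points in use when no replacement is possible, and let $\tau=1/(4MT)$. Then $X$ has the required cardinality and
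\[\max_{\theta\in X,\,0\leq i\leq d}|D_ig(\theta)|\geq4\tau\|g\|_\infty,\qquad g\in W_K.\]
Put $\omega=(\tau/K,0,\dots,0)$ and $Y=X+\omega$. By Bernstein's inequality, the same bound holds for $Y$ with $3\tau$ in place of $4\tau$.

Let $g\in W_K$ with $\|g\|_\infty=1$. Let $\mu(g)$ be the largest of the numbers $|g(\theta)|$, $\theta\in X\cup Y$, and $|\partial_ig(\theta)|$, $\theta\in X$, $i\leq n$. Taylor's formula gives
\[\big|g(\theta\pm\omega)-g(\theta)\mp\tau D_1g(\theta)-\tfrac12\tau^2D_dg(\theta)\big|\leq\tau^3/6.\]
Hence $|D_ig|\leq6\mu(g)/\tau^2+\tau/3$ on $X$ for $i=d$, and trivially also for $i<d$. The right side is therefore at least $3\tau$, and so $\mu(g)\geq\tau^3/3$. With the other sign, the same argument applies when $X$ and $Y$ are interchanged.

The right sides of \eqref{dec} whose coefficient vectors have $\ell_1$ norm at most $1$ form a compact convex set in $\HH_k$. Its support function at $q$ is $\mu(q\circ\lambda)\geq\frac13\tau^3\max_\Delta|q|$, so it contains the ball $\|f\|\leq\tau^3/3$. Using this, fix a decomposition \eqref{dec} of each power from Lemma \ref{basis} and extend linearly. This gives the bound $3M\tau^{-3}\|f\|$, and $3M\tau^{-3}$ grows polynomially in $K$.
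\end{proof}

The next lemma removes $m$ consecutive degrees at once. The directions from $X$ and $Y$ are used in alternating degrees, and the last sum in \eqref{dec} is produced by moving the biases of the neurons one degree higher.

\begin{lemma}\label{band}
For every $\eta>0$ there is $\gamma_2>0$ such that the following holds for all large $K$ and all $1\leq m\leq K$. For every polynomial $f$ of degree at most $K$ there is a sum $g$ of at most $(m+5)(\frac1{d+1}+2\eta)M_K$ terms
\[u(\lambda\cdot\x+v)^k,\qquad\lambda\in\Delta,\quad|v|\leq m/K,\quad1\leq k\leq K+1,\quad|u|\leq e^mK^{\gamma_2}\|f\|,\]
such that $\deg(f-g)\leq K-m$ and $\|f-g\|\leq K^{\gamma_2}\|f\|$.
\end{lemma}
\begin{proof}
We may assume that $\|f\|=1$. Take $X,Y$ from Lemma \ref{nodes}. Let $Z_i=X$ for even $i$, $Z_i=Y$ for odd $i$, and $k_i=K+1-i$. Put $s_i=\binom{K+1}{i}\beta^i$, where $\beta>0$ is defined by $s_m=1$. Then $\beta\leq m/(K+1)$. The sequence $(s_i)$ is log-concave and $s_0=s_m=1$, so
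\[1\leq s_i\leq(1+\beta)^{K+1}\leq e^m\quad(i\leq m),\qquad s_i\leq1\quad(i>m).\]
By the binomial theorem,
\begin{align*}
h&:=\frac12\sum_{\theta\in X}\big[(l_\theta+\beta)^{K+1}+(l_\theta-\beta)^{K+1}\big]+\frac12\sum_{\theta\in Y}\big[(l_\theta+\beta)^{K+1}-(l_\theta-\beta)^{K+1}\big]\\
&\phantom{:}=\sum_{i=0}^{K+1}s_i\sum_{\theta\in Z_i}l_\theta^{k_i}.
\end{align*}
Write $h=h_0+h_1$, where $h_0$ collects the terms with $i\leq m$. Then $\deg h_1\leq K-m$ and $\|h_1\|\leq(K+1)|X|$.

Let $U=8(K+1)^2K^{2\gamma_1}$. Consider vectors $\xi$ with entries $a_{i\theta},b_{i\theta}\in\R$ and $c_{i\theta}\in\R^n$, where $0\leq i\leq m$ and $\theta\in Z_i$, subject to $a_{0\theta}=0$, $c_{0\theta}=0$ and $b_{m\theta}=0$. Define
\begin{align*}
S(\xi)&=\sum_{i,\theta}(Us_i+a_{i\theta})\Big(l_{\theta+c_{i\theta}/(Us_i)}+\frac{b_{i\theta}}{Us_i}\Big)^{k_i},\\
L\xi&=\sum_{i,\theta}\big(a_{i\theta}l_\theta^{k_i}+c_{i\theta}\cdot\nabla_\theta l_\theta^{k_i}+k_ib_{i\theta}l_\theta^{k_i-1}\big),
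\end{align*}
and $Q(\xi)=S(\xi)-Uh_0-L\xi$. The conditions at $i=0$ ensure that $\deg Q(\xi)\leq K$.

The map $L$ takes values in $E=\HH_{K-m+1}\oplus\dots\oplus\HH_K$. For $1\leq i\leq m$, the part of $L\xi$ of degree $k_i$ has the form \eqref{dec} for the pair $(Z_i,Z_{i-1})$, and different degrees involve disjoint sets of entries of $\xi$. So $L$ has a linear right inverse $L^+$ with $|L^+\psi|_1\leq K^{\gamma_1}\|\psi\|$ for $\psi\in E$.

To bound $Q$, note that Bernstein's inequality, applied to $q\circ\lambda$, gives $\|\partial_\theta^\alpha l_\theta^j\|\leq j^{|\alpha|}$. Expanding in powers of $v$, we see that for $|v|\leq1/k$ each partial derivative of order $r$ of the map $(\theta,v)\mapsto(l_\theta+v)^k$ has norm at most $k^r(1+|v|)^k\leq3k^r$. Suppose that $|\xi|_1\leq U/(K+1)$, and put $t=|b_{i\theta}|+|c_{i\theta}|_1$. By Taylor's formula, the pair $(i,\theta)$ contributes to $Q(\xi)$ a polynomial of norm at most
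\[\frac{3k_i^2t^2}{2Us_i}+\frac{3k_i|a_{i\theta}|t}{Us_i}\leq\frac{2(K+1)^2}{U}\big(|a_{i\theta}|+t\big)^2.\]
Thus $\|Q(\xi)\|\leq2(K+1)^2|\xi|_1^2/U$. In particular, $\|Q(\xi)\|\leq1$ whenever $|\xi|_1\leq2K^{\gamma_1}$.

Let $\pi$ be the projection onto $E$ that discards the other homogeneous parts. The continuous map $\psi\mapsto\pi(f-Q(L^+\psi))$ sends the ball $\{\psi\in E:\|\psi\|\leq2\}$ into itself. By Brouwer's theorem it has a fixed point $\psi$. Put $\xi=L^+\psi$ and $g=S(\xi)-Uh$. Then
\[f-g=(\mathrm{id}-\pi)(f-Q(\xi))+Uh_1\]
has degree at most $K-m$ and norm at most $2+U(K+1)|X|$. By the first expression for $h$, the polynomial $g$ is a sum of $(m+1)|X|+4|X|$ terms of the required form. They satisfy $|u|\leq Ue^m+2K^{\gamma_1}$ and $|v|\leq\max\{\beta,1/(K+1)\}\leq m/K$.
\end{proof}

\begin{theorem}\label{main}
For every $d\geq2$ and $\varepsilon>0$ there is $R_0$ such that the following holds for $R\geq R_0$. Every polynomial $p$ of degree at most $R$ with coefficients bounded by $C$ coincides on $[0,1]^d$ with a shallow $\rho$-network of width at most
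\[\frac{1+\varepsilon}{d+1}\binom{R+d}{d}\]
whose output weights are bounded by $C(2+\varepsilon)^R$. The hidden weights of each neuron are non-negative with sum at most $1$, and the biases lie in $[0,R+1]$.
\end{theorem}
\begin{proof}
Fix $\delta\in(0,1/4)$. Substitute $y_i=2\delta+(1-4\delta)x_i$ and write $p(\x)=f(\y)$. The moduli of the coefficients of $f$ add up to at most $CN(\frac{1+2\delta}{1-4\delta})^R$. So by Lemma \ref{basis}, in the variables $\y$,
\[\|f\|\leq CN^22^R\Big(\frac{1+2\delta}{1-4\delta}\Big)^R.\]
Let $\eta=\delta$ and $m=\lceil\delta^2R\rceil$. Apply Lemma \ref{band} to $f$ and then to the successive remainders, with $K=R,R-m,R-2m,\dots$, as long as $K\geq\delta R$. There are at most $\delta^{-2}$ steps, and for large $R$ we have $m/K\leq2\delta$ in each of them. The last remainder has degree less than $\delta R$, and we expand it by Lemma \ref{basis}.

Apart from a constant, this writes $p$ as a sum of terms $u(\lambda\cdot\y+v)^k$ with $1\leq k\leq R+1$, $|v|\leq2\delta$ and $|u|\leq e^mR^{\gamma_2/\delta^2}\|f\|$. The factor $e^m$ appears only once, because it does not enter the bound on the remainders. Since $mM_K\leq M_{K+1}+\dots+M_{K+m}$, the sum of $mM_K$ over all steps is at most $\binom{R+m+d}{d}$. So the number of terms is at most
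\begin{multline*}
\Big(1+\frac5m\Big)\Big(\frac1{d+1}+2\delta\Big)\binom{R+m+d}{d}+\binom{\lfloor\delta R\rfloor+d}{d}\\
=\Big[\Big(\frac1{d+1}+2\delta\Big)(1+\delta^2)^d+\delta^d+o(1)\Big]N.
\end{multline*}
The function $\lambda\cdot\y+v=(1-4\delta)\lambda\cdot\x+2\delta+v$ belongs to $\mathcal L$. So \eqref{conv} turns each term into a constant plus a neuron with the required hidden weights and bias. All constants are absorbed by one more neuron $\rho(1)=1$. The output weights are bounded by
\[CR^{\gamma_3}\Big(2e^{\delta^2}\frac{1+2\delta}{1-4\delta}\Big)^R\]
for some $\gamma_3=\gamma_3(d,\delta)$. It remains to take $\delta$ small and then $R$ large.
\end{proof}

Because of the compactness argument in Lemma \ref{jet}, the proof gives no explicit value of $R_0$. For analytic functions, either of the two theorems leads to weights that are polynomial in the inverse accuracy.

\begin{corollary}
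Let $f:[0,1]^d\to\R$ extend holomorphically to a neighbourhood of the cube. For every $\varepsilon\in(0,1/2)$ there is a shallow $\rho$-network of width $O(\log^d(1/\varepsilon))$, with weights and biases bounded by $\varepsilon^{-O(1)}$, that approximates $f$ uniformly within $\varepsilon$. The constants depend on $f$.
\end{corollary}
\begin{proof}
The coefficients of the Chebyshev series of $f$ on the cube decay geometrically. So its truncation at a suitable total degree $R=O(\log(1/\varepsilon))$ has error at most $\varepsilon$. The monomial coefficients of this truncation are $e^{O(R)}$, and Theorem \ref{explicit} applies.
\end{proof}

For comparison, the same argument with the theorem of \cite{Bek} bounds the weights only by $\exp(O(\log^{2d-1}(1/\varepsilon)))$.

\section{Lower bounds for width and weights}
We now allow arbitrary $\rho$-networks and discard the neurons with output weight $0$. Call a neuron \emph{regular} if its argument maps the cube into $(-\infty,0]$ or into a single interval $[k,k+1]$, and \emph{irregular} otherwise. Up to an additive constant, a regular neuron equals $0$ or $l^k$ with $l\in\mathcal L$. The singularities of irregular neurons may cancel each other, so such neurons can occur in a representation of a polynomial. We first show that near the minimal width they are typically few.

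\begin{lemma}\label{count}
Almost every polynomial $p$ of degree at most $R$ has the following property. If a $\rho$-network of width $P$ with $P'$ irregular neurons represents $p$ on $[0,1]^d$, then
\[(d+1)P+1-\tfrac12(d-1)P'\geq N.\]
\end{lemma}
\begin{proof}
An irregular neuron fails to be analytic along a hyperplane that meets the open cube. At a general point of this hyperplane, all regular neurons and all neurons with non-parallel hidden weights are analytic. Since $p$ is analytic, each irregular neuron is therefore parallel to another irregular neuron. So the network uses at most $P-P'/2$ directions.

On a small ball inside the cube, each neuron stays within one polynomial piece of $\rho$. This gives a polynomial identity
\[p=a_0+\sum_{j=1}^Pa_j(\omega_j\cdot\x+b_j)^{k_j},\]
in which the unit vectors $\omega_j$ take at most $P-P'/2$ values. Fix $P$, the exponents and the pattern of coincidences among the $\omega_j$. The right side then depends smoothly on at most $1+2P+(d-1)(P-P'/2)$ parameters. If this number is less than $N$, the polynomials of degree at most $R$ obtained in this way form a null set. There are only countably many choices of the fixed data.
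\end{proof}

Next we construct many linear functionals that are bounded on all regular neurons, whatever their degree, but take exponentially large values on polynomials with bounded coefficients. We use the coordinates
\[y_1=x_1+x_2-1,\qquad y_2=x_1-x_2,\qquad y_i=2x_i-1\quad(i\geq3).\]
In these coordinates the cube is given by $|y_1|+|y_2|\leq1$ and $|y_i|\leq1$ for $i\geq3$.

\begin{lemma}\label{proj}
For every integer $J\geq1$ there is a linear operator $\Pi$ on the space of all real polynomials with two properties. It fixes each polynomial whose degree in $y_2$ is at most $J$, and $|\Pi(l^k)|\leq200^J$ on the complex polydisc $\max_i|y_i|\leq1$ for all $l\in\mathcal L$ and $k\geq0$.
\end{lemma}
\begin{proof}
For $0\leq j\leq\min\{J,k\}$ we first find a real binary form $q_{kj}$ of degree $k$ such that
\begin{equation}\label{q}
q_{kj}(1,t)=\binom kjt^j+O(t^{J+1})\quad(t\to0),\qquad|q_{kj}|\leq100^J\ \text{ on }[-1,1]^2.
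\end{equation}
If $k<2J$, take $q_{kj}(s,t)=\binom kjs^{k-j}t^j$. Otherwise let $h=\lfloor k/(2J)\rfloor\geq1$, so that $2hJ\leq k\leq4hJ$. The form $Q(s,t)=s^2+ist-t^2$ satisfies $|Q|^2=s^4-s^2t^2+t^4\leq1$ on $[-1,1]^2$. Near $0$, the map $t\mapsto\omega=Q(1,t)^h-1$ has the inverse
\[t(\omega)=\frac{-2iv}{1+\sqrt{1+4v}},\qquad v=(1+\omega)^{1/h}-1.\]
For $|\omega|\leq1/9$ we have $|v|\leq(9/8)^{1/h}-1\leq1/(8h)$. So $t(\omega)$ is holomorphic on this disc and $|t(\omega)|\leq1/(4h)\leq J/k$. Consequently the function $\binom kjt(\omega)^j=\sum_rc_r\omega^r$ is bounded there by $J^j/j!\leq e^J$, and $|c_r|\leq e^J9^r$. The form
\[q_{kj}(s,t)=\operatorname{Re}\sum_{r=0}^Jc_r\big(Q(s,t)^h-s^{2h}\big)^rs^{k-2hr}\]
satisfies \eqref{q}, since $e^J\sum_{r\leq J}18^r\leq100^J$.

For a form $F(y_1,y_2)$ of degree $k$ and a monomial $\mu$ in $y_3,\dots,y_d$ define
\[\Pi(F\mu)=\sum_{j\leq\min\{J,k\}}\langle F,q_{kj}\rangle\,y_1^{k-j}y_2^j\,\mu,\]
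where $\langle\cdot,\cdot\rangle$ is the pairing of Section 2 for binary forms, and extend linearly. By \eqref{q}, $\Pi$ fixes the monomials whose degree in $y_2$ is at most $J$. Also by \eqref{q}, for $(s,t)\in[-1,1]^2$ the image of $(sy_1+ty_2)^k\mu$ is bounded on the polydisc by $(J+1)100^J\leq200^J$.

Finally, if $l=b_0+\sum_ib_iy_i\in\mathcal L$, then $|b_0|+\max\{|b_1|,|b_2|\}+\sum_{i\geq3}|b_i|\leq1$. By the multinomial theorem, each power of $l$ is a combination of products $(sy_1+ty_2)^k\mu$ as above, with coefficients whose moduli add up to at most $1$.
\end{proof}

\begin{lemma}\label{func}
There is $\kappa=\kappa(d)\in(0,1)$ such that for all large $R$ there are an integer $D\geq\kappa N$ and a linear map $\Phi$ from the space of all real polynomials to $\R^D$ with the following properties. First, $\Phi(1)=0$, and $|\Phi(l^k)|_\infty\leq1$ for all $l\in\mathcal L$ and $k\geq1$. Second, every $z\in\R^D$ with $|z|_\infty\leq e^{\kappa R}$ is the image of a polynomial of degree at most $R$ whose coefficients in $\x$ are bounded by $1/2$.
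\end{lemma}
\begin{proof}
Let $\delta=\delta(d)>0$ be small. Put $I=\lfloor\delta R\rfloor$, $H=\lfloor R/2\rfloor$ and $\y^*=(1-\delta,0,\dots,0)$, and take $\Pi$ from Lemma \ref{proj} with $J=8I$. Consider the $D=4I^d$ indices $\alpha\in\mathbb N_0^d$ with $4I<\alpha_2\leq8I$ and $\alpha_i<I$ for $i\neq2$. The polynomials
\[p_\alpha=\Big(\frac{1+y_1}2\Big)^H(\y-\y^*)^\alpha\]
have degree at most $H+(d+7)I\leq R$ and are fixed by $\Pi$. Let $\Psi_\alpha(f)$ be the coefficient of $(\y-\y^*)^\alpha$ in the Taylor series of $(\frac{1+y_1}2)^{-H}\Pi f$ at $\y^*$. Then $\Psi_\alpha(1)=0$, and the matrix $(\Psi_\alpha(p_{\alpha'}))$ is the identity.

The polydisc with centre $\y^*$ and radii $(\delta,1,\dots,1)$ lies in the unit polydisc, and $|1+y_1|/2\geq1-\delta$ on it. For large $R$, Cauchy's inequality gives
\[|\Psi_\alpha(l^k)|\leq200^{8I}(1-\delta)^{-H}\delta^{-I}\leq(C_1/\delta)^I,\qquad C_1=200^8e^2.\]

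The coefficients of $p_\alpha$ in $\x$ are bounded by its maximum modulus on the torus $|x_1|=\dots=|x_d|=1$. On this torus $|y_i-y_i^*|\leq4$ for all $i$, and $|1+y_1|^2+|y_2|^2=4$. Hence, with $j=\alpha_2$,
\[\Big|\frac{1+y_1}2\Big|^H|y_2|^j\leq\max_{t\geq0}t^je^{-Ht^2/8}=\Big(\frac{4j}{eH}\Big)^{j/2}\leq(40\delta)^{2I}.\]
So these coefficients are bounded by $(C_2\delta^2)^I$, where $C_2=1600\cdot4^d$.

Choose $\delta$ so that also $C_1C_2\delta\leq1/e$, and put $\Phi=(\delta/C_1)^I(\Psi_\alpha)_\alpha$. A vector $z$ is the image of $(C_1/\delta)^I\sum_\alpha z_\alpha p_\alpha$, whose coefficients are bounded by $De^{-I}|z|_\infty$. The lemma follows with $\kappa=\delta^d$.
\end{proof}

We will use Warren's theorem \cite{W}: if $s\geq\nu$, then $s$ real polynomials of degree at most $G$ in $\nu$ variables realize at most $(4eGs/\nu)^\nu$ sign vectors in $\{-1,1\}^s$.

\begin{theorem}\label{lower}
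Let $d\geq2$. Almost every polynomial of degree at most $R$ requires a shallow $\rho$-network of width at least $(N-1)/(d+1)$. Moreover, there is $c=c(d)>0$ such that the following holds for all large $R$. If every polynomial of degree at most $R$ with coefficients bounded by $1$ is represented on $[0,1]^d$ by a shallow $\rho$-network of width at most $(1+c)N/(d+1)$ with weights and biases bounded by $B$, then
\[B\geq e^{cR}.\]
\end{theorem}
\begin{proof}
The first assertion follows from Lemma \ref{count}. For the second, take $\kappa$, $D$ and $\Phi$ from Lemma \ref{func} and put
\[c=\frac{\kappa}{10(d+2)},\qquad r=\lfloor2cN+2\rfloor,\qquad\nu=(d+2)r,\qquad G=\lfloor e^{\kappa R/2}\rfloor.\]
Suppose that $B<e^{cR}$. For large $R$ we then have
\[4\nu<D,\qquad1+NB<G/2,\qquad(d+1)B+2\leq G,\qquad4eD\leq G.\]

Let $z\in\{1,\dots,G\}^D$. By Lemma \ref{func}, the polynomials $p$ of degree at most $R$ with coefficients in $(-1,1)$ and $|\Phi(p)-Gz|_\infty<1$ form a non-empty open set. Choose one of them that has the property of Lemma \ref{count}, and represent it by a network as in the hypothesis. This network has at most $N$ neurons, of which at most $r$ are irregular. Restricting it to a small ball, and adding zero terms if necessary, we get a polynomial identity
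\[p=a_0+p_{\rm reg}+\sum_{j=1}^ra_j(w_j\cdot\x+b_j)^{k_j},\qquad1\leq k_j\leq(d+1)B+1.\]
Here $p_{\rm reg}$ is the contribution of the regular neurons, so $|\Phi(p_{\rm reg})|_\infty\leq NB$.

For a fixed list $\mathbf k=(k_1,\dots,k_r)$, the image of the last sum under $\Phi/G$ is a polynomial map $F_{\mathbf k}:\R^\nu\to\R^D$ of the parameters $a_j,w_j,b_j$, of degree at most $G$. There are at most $G^r$ lists. We have shown that every $z\in\{1,\dots,G\}^D$ lies at $\ell_\infty$ distance less than $1/2$ from a value of some $F_{\mathbf k}$. At the corresponding point of $\R^\nu$, the $DG$ polynomials
\[(F_{\mathbf k})_i-t-\tfrac12,\qquad i=1,\dots,D,\quad t=1,\dots,G,\]
are non-zero, and their signs determine $z$. Warren's theorem therefore gives
\[G^D\leq G^r(4eDG^2)^\nu\leq G^{4\nu},\]
which contradicts $4\nu<D$.
\end{proof}

We finally show that the base $2$ in Theorem \ref{main} cannot be lowered, at any width polynomial in $R$, under the constraints on the hidden layer stated there. The form
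\[q(\lambda)=\sum_{j=0}^R(-1)^j\binom{2R}{2j}\lambda_1^{R-j}\lambda_2^j\]
equals $\operatorname{Re}(\sqrt{\lambda_1}+i\sqrt{\lambda_2})^{2R}$ on $\Delta$, so it is bounded there by $1$. For $j=\lfloor R/2\rfloor$ this gives
\[\|x_1^{R-j}x_2^j\|\geq\binom{2R}{2j}\Big/\binom Rj\geq\binom Rj\geq\frac{2^R}{R+1}.\]
Consider a neuron whose hidden weights $w$ are non-negative with sum at most $1$ and whose bias lies in $[0,R+1]$. On a suitable small ball it equals a constant plus $(w\cdot\x+v)^k$, with $|v|\leq1$ and $k\leq R+2$. The part of degree $R$ of this polynomial has norm at most $(R+2)^2$. Hence every network of such neurons that represents $x_1^{R-j}x_2^j$ has output weights whose moduli add up to at least $2^R/(R+2)^3$.

\end{document}
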